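\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gcv}{\mathrm{GCV}}
\newcommand{\loo}{\mathrm{LOO}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lh}{\hat\lambda}
\newcommand{\ul}{\underline\lambda}

\title{The Sign and the Cost of the Cross-Validated Ridge Penalty in High-Dimensional Misspecified Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether cross-validation finds the sign of the optimal ridge penalty in the factor designs used to show that this penalty can be negative. For generalized and leave-one-out cross-validation, we derive limit laws for the selected penalty and its prediction risk, allowing a nonlinear regression function. If the factors are strong and $n^2\ll p\ll n^4$, the sign selected by leave-one-out cross-validation is asymptotically a fair coin. In the equicorrelated design, the penalty that minimizes the risk given the covariates changes sign inside this window, at $p\asymp n^3$. In the same design, cross-validation over a wide interval doubles the limiting excess risk once $p\gg n$. It is nevertheless asymptotically minimax for $n\ll p\ll n^2$, whereas the untuned interpolator beats it for $p\gg n^2$. Finally, a specification error with vanishing second moment can make the excess risk of generalized cross-validation an unbounded multiple of that of leave-one-out cross-validation.
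\end{abstract}
\noindent\textbf{Keywords}: Ridge regression, negative regularization, cross-validation, factor models, model misspecification.

\section{Introduction}
The best ridge penalty need not be positive when the number of covariates $p$ exceeds the sample size $n$. Many directions of small variance act together as an implicit penalty, and a negative explicit penalty can undo part of it (Kobak et al., 2020; Wu and Xu, 2020; Tsigler and Bartlett, 2023). The basic example has equicorrelated covariates and a signal along their common factor.

In this study, we ask whether generalized cross-validation (GCV) and leave-one-out cross-validation (LOOCV) find the correct sign in such designs, and what their errors cost. The question is prompted by Shinkyu (2026), who proves uniform consistency of GCV under a vanishing specification error and then simulates the equicorrelated design. In Table 6 of that paper, at $p/n=20$, the average optimal penalty is positive while the average selected penalties are negative. The theory there does not cover this design, whose largest eigenvalue grows like $p$.

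Other consistency results do not settle the question either. Hastie et al.\ (2022) and Patil et al.\ (2021, 2022) treat bounded spectra with $p\asymp n$, and Stark and D\"ornemann (2026) give quantitative bounds on a fixed interval of positive penalties. Shen and Xiu (2026) show that cross-validation recovers a diverging positive penalty for weak signals. Misiakiewicz and Saeed (2024) allow general spectra and nonnegative penalties, but their error bound is at best of order $n^{-1/2}$ times the total risk. With strong factors, the entire excess risk is of order $n^{-1}$.

We expand GCV, LOOCV and the risk to this finer order. The selected penalty turns out to be driven by a degenerate U-statistic that is asymptotically independent of the risk curve. This yields formulas for the probability of a negative penalty and for the loss due to tuning. The specification error need not be small, and it shifts GCV but not LOOCV.

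Several ideas have earlier sources. Limit laws for selected smoothing parameters go back to H\"ardle et al.\ (1988). Bates et al.\ (2024) showed that, for least squares in Gaussian linear models, cross-validation is independent of the realized error given the design. Our U-statistic is of the type used by Zhong and Chen (2011) to test for a dense signal, whose detection boundary was found by Ingster et al.\ (2010). Its limit is obtained by the martingale method of Hall (1984).

Section 2 sets up the model. Section 3 gives the general results, and Section 4 applies them to the equicorrelated design. Section 5 concludes. All proofs are in the appendix.

\section{Model, Cross-Validation, and Prediction Risk}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard normal distribution function, and $\Rightarrow$ for convergence in law. The positive constants $c,C$ do not depend on $n$.

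The observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ are i.i.d.\ for each $n$, with
\[
y_i=f(x_i)+\epsilon_i,\qquad x_i=\Sigma^{1/2}z_i .
\]
Let $\beta_0=\Sigma^{-1}\E(x_iy_i)$, and let $\delta_i=f(x_i)-x_i^\top\beta_0$ be the specification error. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\Sigma$. For a fixed $r\ge1$, write
\[
\Sigma=VLV^\top+\Psi,\qquad L=\operatorname{diag}(\ell_1,\dots,\ell_r),\quad V^\top V=I_r,\quad \Psi V=0 .
\]
The factors are $F_i=V^\top z_i$. Define
\[
a=\E(F_iy_i),\qquad u_i=y_i-F_i^\top a,\qquad \tau^2=\E(u_i^2),\qquad m=\E(u_iz_i).
\]
Then $\Sigma^{1/2}\beta_0=Va+m$ and $V^\top m=0$, so $m$ is the linear signal outside the factors. The arrays $X,Z,F,Y,u$ stack the $n$ observations.

With $G_\lambda=(XX^\top/n+\lambda I_n)^{-1}$, the ridge estimator is $\hat\beta_\lambda=X^\top G_\lambda Y/n$. The two selection criteria are
\[
\gcv(\lambda)=\frac{n\|G_\lambda Y\|^2}{(\tr G_\lambda)^2},\qquad
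\loo(\lambda)=\frac1n\sum_{i=1}^n\frac{(G_\lambda Y)_i^2}{(G_\lambda)_{ii}^2}.
\]
These are the usual formulas, extended continuously to $\lambda=0$. The prediction risk at an independent observation is
\[
R(\lambda)=\E[(y_0-x_0^\top\hat\beta_\lambda)^2\mid X,Y].
\]
We call $R(\lambda)-\tau^2$ the excess risk. If $m=0$, it is the excess over the risk of $\beta_0$.

The candidate set is $\Lambda=[\ul,\infty)$, where $\ul$ is nonrandom and may depend on $n$. We write $\lh$ for a minimizer over $\Lambda$ of either GCV or LOO, and $\lambda^*$ for a minimizer of $R$.

\section{Theoretical Results}
Put $g=\tr\Psi/n$, which is the implicit penalty, and put $\psi=\|\Psi\|_F$ and $D=\ell_rL^{-1}$.

\begin{as}
$\E(\epsilon_i\mid x_i)=0$, $\E(\epsilon_i^2\mid x_i)\ge c$, and $\E|y_i|^{4+c}\le C$.
\end{as}
\begin{as}
The entries of $z_i$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $C$.
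\end{as}
\begin{as}
$p\ge cn$, $c\le\ell_p\le\ell_{r+1}\le C$, and $n\ell_r/p\to\infty$.
\end{as}
\begin{as}
$\|Da\|\ge c$ and $\|m\|^2\le C\sqrt p/n$.
\end{as}
\begin{as}
$\ul\le C$, and $\lambda_{\min}(Z\Psi Z^\top/n)+\ul\ge c\psi/\sqrt n$ with probability tending to one.
\end{as}

We call the factors \emph{strong} if $\ell_1\asymp\ell_r\asymp p$. In that case the first part of Assumption 4 says only that the response is correlated with the factors. The second part holds automatically when $p\ge cn^2$.

Assumption 5 keeps the candidates away from the poles of $G_\lambda$. When $p\asymp n$, any fixed $\ul>0$ satisfies it. Section 4 gives negative examples.

It is convenient to describe a penalty by
\[
s=\frac{\psi}{g+\lambda},\qquad w=\frac{\eta}{s},\qquad\text{where}\quad
\eta=\frac{\sqrt n\,\psi\|L^{-1}a\|}{\tau}\asymp\frac{\sqrt{np}}{\ell_r}.
\]
Here $s$ measures how much is fitted outside the factors, and $w$ measures the shrinkage of the factor coefficients. Let $(s_0,w_0)$ be their values at $\lambda=0$, and let $\bar s$ be the value of $s$ at $\ul$. We also need the bounded quantities
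\[
\theta=\frac{n\,m^\top\Psi m}{\tau^2\psi},\qquad
\Gamma=\frac{\E(u_i^2F_iF_i^\top)}{\tau^2},\qquad d=\frac{Da}{\|Da\|}.
\]
Assumption 1 gives $\Gamma\succeq cI_r$. Two further constants depend on the criterion:
\begin{align*}
\text{GCV:}\quad&\mu=\frac{\operatorname{Cov}(u_i^2,z_i^\top\Psi z_i)}{\tau^2\psi},
&\chi&=\frac{\tau^2\tr L^{-1}}{\|L^{-1}a\|^2\tr\Psi};\\
\text{LOO:}\quad&\mu=0,
&\chi&=\frac{\E[u_i^2F_i^\top L^{-1}F_i-2u_i\|F_i\|^2F_i^\top L^{-1}a]}{\|L^{-1}a\|^2\tr\Psi}.
\end{align*}
The constant $\mu$ is always bounded, and $\chi$ is bounded for strong factors.

The randomness enters through $\xi_n$ and $\zeta_n$, defined by
\[
\frac{1}{n\tau^2\psi}\sum_{i\ne j}u_iu_jz_i^\top\Psi z_j=\theta+\sqrt2\,\xi_n,\qquad
\zeta_n=\frac{F^\top u}{\tau\sqrt n}.
\]

\begin{lem}\label{clt}
Suppose that Assumptions 1--4 hold. Along any subsequence on which $\Gamma$ converges, $(\xi_n,\zeta_n)\Rightarrow(\xi,\zeta)$, where $\xi\sim N(0,1)$ and $\zeta\sim N(0,\lim\Gamma)$ are independent.
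\end{lem}

The next two lemmas locate the minimizers and describe the three curves near them.

\begin{lem}\label{loc}
Suppose that Assumptions 1--5 hold, and let $\Cr$ be $R$, $\gcv$ or $\loo$. Then, uniformly on $\Lambda$,
\[
\Cr(\lambda)\ge\tau^2+c\min\{(s^2+w^2)/n,1\}-o_P(1).
\]
Moreover, $\inf_\Lambda\Cr\le\tau^2+o_P(1)$. Hence minimizers exist with probability tending to one, and they satisfy $s+w=o_P(\sqrt n)$.
\end{lem}

\begin{lem}\label{exp}
In the setting of Lemma \ref{loc}, there are random variables $\Cr_0,A,B$, not depending on $\lambda$, with the following property. For any $\varepsilon_n\to0$, uniformly on $s+w\le\varepsilon_n\sqrt n$,
\begin{align}
\frac{n}{\tau^2}(\Cr-\tau^2)&=\Cr_0+(s^2+w^2)(1+o_P(1))-2As-2Bw,\label{val}\\
\frac{ns}{2\tau^2}\frac{d\Cr}{ds}&=s^2(1+o_P(1))-w^2(1+o_P(1))-As+Bw.\label{der}
\end{align}
For GCV and LOO,
\[
A=\theta+\mu+\sqrt2\,\xi_n+o_P(1),\qquad B=\chi w_0+o_P(n^{-1/2})=O_P(n^{-1/2}).
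\]
For the risk,
\[
\Cr_0=\|\zeta_n\|^2+o_P(1),\qquad A=\theta+o_P(1),\qquad B=d^\top\zeta_n+o_P(1),
\]
and also $A=O_P(\theta+n^{-1/2})$.
\end{lem}

Thus each criterion approximately selects the point of the hyperbola $sw=\eta$ nearest to $(A,B)$. For cross-validation the first coordinate is random, whereas for the risk it is the second. When the hyperbola is far from the origin, this difference does not matter, and cross-validation is optimal in the ratio sense of Li (1986).

\begin{thm}\label{weak}
Suppose that Assumptions 1--5 hold and $\ell_r=o(\sqrt{np})$. Then
\[
\frac{R(\lh)-\tau^2}{R(\lambda^*)-\tau^2}\to1\quad\text{in probability}.
\]
\end{thm}

For $p\asymp n$, this covers every diverging $\ell_r=o(p)$. The next theorem shows what happens when the factors become strong.

\begin{thm}\label{law}
Suppose that Assumptions 1--5 hold and the factors are strong. Suppose that $\eta,\theta,\mu,\Gamma,d$ converge and that $\bar s$ converges in $[0,\infty]$. Denote the limits by the same letters, and put $U=\theta+\mu+\sqrt2\,\xi$.

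(a) Let $p\asymp n$, so that $\eta>0$. Let $S$ and $S^*$ be the almost surely unique minimizers over $s>0$ of
\[
\eta^2/s^2+s^2-2Us\qquad\text{and}\qquad
\mathcal R(s)=\|\zeta-\eta d/s\|^2+s^2-2\theta s,
\]
respectively. Then $S$ and $S^*$ are independent, and
\[
\Bigl(\frac{\lh}{\psi},\ \frac{\lambda^*}{\psi},\ \frac{n(R(\lh)-\tau^2)}{\tau^2},\ \frac{n(R(\lambda^*)-\tau^2)}{\tau^2}\Bigr)
\Rightarrow\Bigl(\frac1S,\ \frac1{S^*},\ \mathcal R(S),\ \mathcal R(S^*)\Bigr).
\]

(b) Let $p/n\to\infty$, and put $S=\min\{U_+,\bar s\}$. Then
\[
\Bigl(\frac{\psi}{g+\lh},\ \frac{n(R(\lh)-\tau^2)}{\tau^2}\Bigr)\Rightarrow\bigl(S,\ \|\zeta\|^2+S^2-2\theta S\bigr).
\]
\end{thm}

In part (a), both penalties are of order $\sqrt n$ and neither concentrates. If $\theta=0$, the mean of $\mathcal R(S)$ is $\tr\Gamma+2\eta+\E(S-\eta/S)^2$. The nonrandom choice $s=\sqrt\eta$ gives the strictly smaller mean $\tr\Gamma+2\eta$.

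The sign requires finer information, because $s_0\to0$ when $p\gg n^2$. For strong factors,
\[
s_0\asymp\frac{n}{\sqrt p},\qquad w_0\asymp\frac1{\sqrt n},\qquad
H:=\frac{w_0^2}{s_0}\asymp\frac{\sqrt p}{n^2},\qquad
J:=\frac{s_0^2}{w_0}\asymp\frac{n^{5/2}}{p}.
\]

\begin{thm}\label{sign}
Suppose that Assumptions 1--5 hold, the factors are strong, and $\ul<0$.

(a) If $p=o(n^4)$ or $\limsup\chi<1$, then
\[
\pr(\lh<0)=\Phi\Bigl(\frac{\theta+\mu-s_0+H(1-\chi)}{\sqrt2}\Bigr)+o(1).
\]

(b) If $m=0$ or $p/n^{5/2}\to\infty$, then
\[
\pr(\lambda^*<0)=\Phi\bigl(-J/\sqrt{d^\top\Gamma d}\,\bigr)+o(1).
\]

(c) If the conditions of both (a) and (b) hold, the two events are asymptotically independent.
\end{thm}

\begin{rem}
If $n^2\ll p\ll n^4$, then $\theta$, $s_0$ and $H$ all vanish. LOOCV therefore selects a negative penalty with limiting probability $1/2$ for \emph{every} response that satisfies Assumption 1 and $\|a\|\ge c$. For GCV the probability is $\Phi(\mu/\sqrt2)+o(1)$. It reflects only the covariance between the squared error and the squared length of the non-factor part of $x_i$.
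\end{rem}

\section{The Equicorrelated Design}
Consider the design of Kobak et al.\ (2020) and Shinkyu (2026). Here $x_i\sim N(0,I_p+\rho\mathbf1\mathbf1^\top)$ with fixed $\rho>0$, and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$. Thus
\[
r=1,\qquad \ell_1=1+\rho p,\qquad \psi^2=\tr\Psi=p-1.
\]
Let $f(x)=x^\top\beta+\delta(x)$, where $\beta\propto\mathbf1$, $\beta^\top\Sigma\beta=\alpha>0$ is fixed, and $\delta$ is even. Then $\beta_0=\beta$ and $m=0$.

For $\gamma=p/n\ge1$, the Gaussian singular value bound of Davidson and Szarek (2001, Theorem II.13) gives
\[
\lambda_{\min}(Z\Psi Z^\top/n)\ge(\sqrt\gamma-1)^2-o_P(\sqrt\gamma).
\]
Assumption 5 therefore holds if $-(\sqrt\gamma-1)^2+c\sqrt\gamma\le\ul\le C$. We call $\Lambda$ \emph{wide} if the first inequality is an equality; then $\bar s\to\infty$. Shinkyu's endpoint $-\kappa^2(\sqrt\gamma-1)^2$, with fixed $0<\kappa<1$, is also allowed when $\liminf\gamma>1$.

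The following corollary covers all three regression functions in Shinkyu's tables. Since $\lambda^*$ depends on the unobserved noise, we also consider a minimizer $\bar\lambda$ of $\E[R(\lambda)\mid X]$ over $\Lambda$.

\begin{cor}\label{equi}
Suppose that $p\ge cn$, Assumption 5 holds, $\E|\delta_i|^5\to0$, and $\alpha>\rho\sigma^2$. Put
\[
p^*=\frac{\rho^2\sigma^2n^3}{\alpha-\rho\sigma^2}.
\]

(a) If $\ul<0$, then for both GCV and LOOCV,
\[
\pr(\lh<0)=\Phi\Bigl(\frac{n}{\sqrt{2p}}\Bigl(\frac{p}{p^*}-1\Bigr)\Bigr)+o(1),\qquad
\pr(\lambda^*<0)=\Phi\Bigl(-\frac{\rho\sigma n^{5/2}}{\sqrt\alpha\,p}\Bigr)+o(1),
\]
and these events are asymptotically independent.

(b) If $\ul<0$ and $\delta=0$, then $\pr(\bar\lambda<0)$ tends to one when $\liminf p/p^*>1$, and to zero when $\limsup p/p^*<1$.

(c) If $n\ll p\ll n^2$, or if $p\gg n$ and $\Lambda$ is wide, then
\[
n(R(\lh)-\tau^2)/\sigma^2\Rightarrow\zeta^2+2\xi_+^2,
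\]
where $\zeta,\xi$ are independent standard normals. This limit has mean $2$. The nonrandom choice $s=\sqrt\eta$ has limit $\zeta^2$, with mean $1$.

(d) If $p\gg n^2$, the limit $\zeta^2$ is attained by $\lambda=0$. It is also attained by $\lh$ when $\ul$ is zero or Shinkyu's endpoint.
\end{cor}

Part (b) is an asymptotic counterpart of the calculation of the derivative at zero in Kobak et al.\ (2020). Table \ref{tab} shows that cross-validation does not register this change of sign. The change can be detected by other means. The row means of $X$, and the regression of $Y$ on them, estimate $\rho$, $\alpha$ and $\sigma^2$ consistently, and so give a ratio-consistent estimate of $p^*$.

\begin{table}[h]
\centering
\caption{Limiting probability of a negative penalty in Corollary \ref{equi} when $p\asymp n^k$ and $\delta=0$.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$k$&$(1,2)$&$(2,5/2)$&$(5/2,3)$&$(3,4)$&$(4,\infty)$\\
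\midrule
GCV or LOOCV, $\lh$&0&1/2&1/2&1/2&1\\
Optimal given $(X,Y)$, $\lambda^*$&0&0&1/2&1/2&1/2\\
Optimal given $X$, $\bar\lambda$&0&0&0&1&1\\
\bottomrule
\end{tabular}
\end{table}

By parts (b)--(d), where $\bar\lambda$ is negative, searching a wide interval for it doubles the limiting excess risk relative to not tuning at all. Below $p\asymp n^2$ the situation is different, because the data can reveal a small signal $m$. No tuning rule then improves on cross-validation in the worst case.

\begin{thm}\label{minimax}
Let $n\ll p\ll n^2$, and suppose that Assumption 5 holds. Keep the Gaussian covariates and noise above, and let $f(x)=x^\top\beta_0$. Let $\mathcal B_n(M)$ be the set of $(\beta_0,\sigma^2)$ with $1\le a\le2$, $1/2\le\sigma^2\le2$ and $\theta\le M$. Put
\[
\mathcal L(\lambda)=n(R(\lambda)-\tau^2)/\tau^2+\theta^2 .
\]
Every data-dependent $\tilde\lambda\in\Lambda$ satisfies
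\[
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\mathcal B_n(M)}\E\min\{\mathcal L(\tilde\lambda)_+,M\}\ge3 .
\]
GCV and LOOCV attain equality, also with $\limsup$ in place of $\liminf$.
\end{thm}

The offset $\theta^2$ is the largest gain available from fitting $m$, since $\min_s(s^2-2\theta s)=-\theta^2$.

Our last result concerns Shinkyu's condition $\E(\delta_i^2)\to0$. It does not make the two criteria equivalent at the scale of the excess risk.

\begin{cor}\label{sep}
Let $p/n\to\gamma\in(0,\infty)$, and suppose that Assumption 5 holds. There is a sequence of even functions $\delta$ with $\E(\delta_i^2)\to0$ such that
\[
n(R(\lh_{\loo})-\tau^2)=O_P(1),\qquad n(R(\lh_{\gcv})-\tau^2)\to\infty\quad\text{in probability}.
\]
\end{cor}

\begin{rem}
Shinkyu's simulations use $n=100$, $\rho=0.1$, $\alpha=10$, $\sigma=1$ and $p\le4000$, so $\eta$ is about $5$ or larger. They are closer to Theorem \ref{weak} than to Corollary \ref{equi}(c), which agrees with the good performance reported there. For these constants, $p^*$ exceeds $n^2$ only when $n>990$.
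\end{rem}

\section{Conclusion}
With strong factors, the penalty selected by cross-validation fluctuates independently of the optimal one. For $n^2\ll p\ll n^4$, its sign carries no asymptotic information about whether negative regularization helps. In the equicorrelated design, cross-validation is minimax for $n\ll p\ll n^2$, but its cost is avoidable for $p\gg n^2$. Our risk comparisons concern limit laws and truncated losses, and we do not claim convergence of untruncated expected risks. A growing number of factors and heavy-tailed covariates are not covered.

\appendix
\section*{Appendix}
Assumption 3 gives $\psi^2\asymp\tr\Psi\asymp p$. Assumption 2 and the Hanson--Wright inequality (Rudelson and Vershynin, 2013) give, for nonrandom $h$ and $K$ and every $k$,
\[
\|z_i^\top h\|_{L^k}\le C_k\|h\|,\qquad \|z_i^\top Kz_i-\tr K\|_{L^k}\le C_k\|K\|_F .
\]
We combine these with H\"older's inequality and $\E|u_i|^{4+c}\le C$ without comment. We also have
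\begin{equation}\label{m}
n\|\Psi m\|^2/\psi^2\le C\theta/\psi\to0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{clt}]
Put $k_i=u_iz_i-m$ and $\Omega=\E(k_ik_i^\top)$. Since $|\operatorname{Cov}(u_i^2,z_i^\top Kz_i)|\le C\|K\|_F$ and $\|m\|\le\tau$, we have $\|\Omega-\tau^2I_p\|_F\le C$. Hence
\[
\|\Omega\|\le C,\qquad \tr\{(\Psi\Omega)^2\}\sim\tau^4\psi^2,\qquad \tr(\Psi^2\Omega)\sim\tau^2\psi^2.
\]
Let $h_j=\Psi\sum_{i<j}k_i/(\sqrt n\psi)$. Expanding the U-statistic and using \eqref{m},
\[
\xi_n=\frac{\sqrt2}{\tau^2\sqrt n}\sum_jk_j^\top h_j+o_P(1),\qquad
\zeta_n=\frac1{\tau\sqrt n}\sum_jV^\top k_j .
\]
Both sums are martingales. For $K\in\{I_p,\Omega\}$, separating diagonal and off-diagonal terms gives
\[
\E(h_j^\top Kh_j)=\frac{(j-1)\tr(\Psi K\Psi\Omega)}{n\psi^2},\qquad
\operatorname{Var}(h_j^\top Kh_j)\le\frac{C(n\psi^4+n^2p)}{n^2\psi^4}\to0 .
\]
Also $\E\|V^\top\Omega h_j\|^2\le C/\psi^2$. The predictable covariance of the pair of martingales therefore converges to $\operatorname{diag}(1,\lim\Gamma)$. Lyapunov's condition holds because $\E(k_j^\top h_j)^4\le C\E\|h_j\|^4\le C$ and $\E\|V^\top k_j\|^4\le C$. The martingale central limit theorem completes the proof.
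\end{proof}

Taking $K=I_p$ and $j=n+1$ above and using \eqref{m}, we also obtain
\begin{equation}\label{norm}
\|\Psi Z^\top u\|^2/(n\psi^2)=\tau^2+o_P(1).
\end{equation}
The remaining probabilistic facts concern the matrix
\[
N=\frac{Z\Psi Z^\top-(\tr\Psi)I_n}{\sqrt n\,\psi}.
\]

\begin{lem}\label{aux}
Suppose that Assumptions 1--4 hold.

(a) $\|N\|$ and $\|Z\Psi\|/\psi$ are bounded in every $L^k$, and are at most $C$ with probability tending to one. Moreover,
\[
\tr N=O_P(1),\quad \tr N^2/n=1+o_P(1),\quad \max_i|N_{ii}|=o_P(1),\quad F^\top Nu=O_P(\sqrt n).
\]

(b) Put $\bar\varphi=\tr\varphi(N)/n$. Uniformly over any uniformly bounded and uniformly Lipschitz family of functions $\varphi$,
\begin{gather*}
n^{-1}[F,u]^\top\varphi(N)[F,u]=\bar\varphi\operatorname{diag}(I_r,\tau^2)+o_P(1),\\
\max_i|\varphi(N)_{ii}-\bar\varphi|=o_P(1),\qquad \max_{i,l}|(\varphi(N)F)_{il}|=o_P(\sqrt n).
\end{gather*}
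\end{lem}

\begin{proof}
(a) For a unit vector $v$, the entries of $Z^\top v$ are independent, standardized and uniformly sub-Gaussian. The Hanson--Wright inequality and a $1/4$-net show that, for symmetric $K$ and $x\ge n$,
\[
\pr\bigl(\|ZKZ^\top-(\tr K)I_n\|>C(\sqrt x\|K\|_F+x\|K\|)\bigr)\le2e^{-x}.
\]
Taking $K=\Psi$ and $K=\Psi^2$ gives the norm bounds.

The variables $\sqrt nN_{ij}$ are centered and bounded in every $L^k$. The diagonal ones are independent, and the others have variance one. The next three claims follow from Chebyshev's inequality, the variance bound for U-statistics, and a union bound, respectively.

The diagonal part of $F^\top Nu$ has $L^1$ norm $O(\sqrt n)$. The $l$th entry of the off-diagonal part is
\[
\frac1{\sqrt n\psi}\sum_{i\ne j}(F_{il}\Psi z_i)^\top(k_j+m).
\]
The vectors $F_{il}\Psi z_i$ are centered because $\Psi V=0$. By \eqref{m}, the second moment is therefore at most $C(n^2\psi^2+n^3\|\Psi m\|^2)/(n\psi^2)=O(n)$.

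(b) Linear combinations of the functions $(x-\varsigma)^{-1}$, with $\varsigma$ nonreal, are uniformly dense in the continuous functions on $[-C,C]$. By (a) and compactness of the family, it suffices to treat $\G=(N-\varsigma I_n)^{-1}$ for one such $\varsigma$.

Let $v$ be a fixed linear combination of $u$ and the columns of $F$. Let $\G^{(i)}$ be the resolvent with observation $i$ deleted, padded with zeros, and put $q^{(i)}=\Psi Z^\top\G^{(i)}v/(\sqrt n\psi)$. Define $q^{(ij)}$ likewise. The Schur complement formulas read
\begin{gather*}
\G-\G^{(i)}=\G_{\cdot i}\G_{i\cdot}/\G_{ii},\qquad
(\G v)_i=\G_{ii}(v_i-z_i^\top q^{(i)}),\\
1/\G_{ii}=N_{ii}-\varsigma-z_i^\top K_iz_i,\qquad K_i=\Psi Z^\top\G^{(i)}Z\Psi/(n\psi^2).
\end{gather*}

The matrix $K_i$ is independent of $z_i$, and $\|K_i\|_F=O(n^{-1/2})$ in every $L^k$. Thus $\max_i|z_i^\top K_iz_i-\tr K_i|=o_P(1)$. The traces $\tr K_i$ differ by $O_P(1/n)$, uniformly in $i$, because $\G-\G^{(i)}$ has rank one and bounded norm. As $|\G_{ii}|\le C$, the second claim follows.

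Next, $q^{(i)}$ and hence $v_i-z_i^\top q^{(i)}$ are bounded in $L^4$. This gives $\max_i|(\G v)_i|=O_P(n^{1/4})$, which proves the third claim.

For the first claim, the Schur formulas give
\[
q^{(i)}-q^{(ij)}=\Psi Z^\top\G^{(i)}_{\cdot j}(v_j-z_j^\top q^{(ij)})/(\sqrt n\psi),
\]
so $\E\|q^{(i)}-q^{(ij)}\|^2\le C/n$. Put $m_v=\E(v_iz_i)$ and $e_i=v_iz_i-m_v$. The covariance of $e_i$ has bounded norm. For $i\ne j$, independence and centering give
\[
\E\bigl[e_i^\top q^{(i)}\,\overline{e_j^\top q^{(j)}}\bigr]
=\E\bigl[e_i^\top(q^{(i)}-q^{(ij)})\,\overline{e_j^\top(q^{(j)}-q^{(ij)})}\bigr]=O(1/n).
\]
Hence $n^{-1}\sum_ie_i^\top q^{(i)}=o_P(1)$. Since $\Psi m_v$ is a fixed multiple of $\Psi m$, \eqref{m} gives
\[
\max_i|m_v^\top q^{(i)}|\le C\|Z\Psi m_v\|\,\|v\|/(\sqrt n\psi)=o_P(1).
\]
Consequently $v^\top\G v/n=(\tr\G/n)\,\E(v_1^2)+o_P(1)$. Polarization completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loc}]
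Put
\[
t=\frac s{\sqrt n},\qquad b=\frac{g+\lambda}{\ell_r}=\frac{\tau w}{\sqrt n\|Da\|},\qquad
Q=\frac F{\sqrt n},\qquad M_t=(I_n+tN)^{-1}.
\]
Then $XX^\top/n+\lambda I_n=(g+\lambda)\{I_n+tN+Q(bD)^{-1}Q^\top\}$. By the Woodbury formula,
\[
G:=(g+\lambda)G_\lambda=M_t-M_tQ(bD+Q^\top M_tQ)^{-1}Q^\top M_t .
\]
GCV and LOO are unchanged when $G_\lambda$ is replaced by $G$. Moreover, $\Sigma^{1/2}\hat\beta_\lambda=V\hat a+\hat m$, where
\[
\hat a=(bD+Q^\top M_tQ)^{-1}\frac{Q^\top M_tY}{\sqrt n},\qquad
\hat m=\frac{t\,\Psi Z^\top GY}{\sqrt n\psi}.
\]
It follows that $GY=M_t\{u+F(a-\hat a)\}$ and
\begin{equation}\label{risk}
R=\tau^2+\|\hat a-a\|^2+\|\hat m\|^2-2m^\top\hat m .
\end{equation}
We use these formulas to regard the three criteria as functions of two free variables $(t,b)$.

Let $\bar t=\bar s/\sqrt n$. Assumption 5 says that $1/\bar t+\lambda_{\min}(N)\ge c$. Since $\lambda_{\min}(N)\le\tr N/n=o_P(1)$, we have $0<\bar t\le C$ for large $n$. For $0\le t\le\bar t$,
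\[
1+t\lambda_{\min}(N)\ge\max\{ct,1-t\|N\|\}.
\]
Fix a small $\varepsilon>0$. With probability tending to one, the spectrum of $M_t$ then lies in $[c,C]$ for all $0\le t\le\max\{\bar t,\varepsilon\}$. The estimates below are uniform in these $t$ and in $b\ge0$.

Put $\nu_k=\tr M_t^k/n$ and $\mathcal E=\|(bD+\nu_1I_r)^{-1}bDa\|^2$. Lemma \ref{aux}(b) gives
\begin{gather*}
\hat a=\nu_1(bD+\nu_1I_r)^{-1}a+o_P(1),\qquad \max_i|G_{ii}-\nu_1|=o_P(1),\\
\|GY\|^2/n=\nu_2(\tau^2+\mathcal E)+o_P(1).
\end{gather*}
By \eqref{m}, $m^\top\hat m=o_P(1)$. Therefore
\begin{equation}\label{first}
\gcv,\ \loo=\frac{\nu_2}{\nu_1^2}(\tau^2+\mathcal E)+o_P(1),\qquad
R=\tau^2+\mathcal E+\|\hat m\|^2+o_P(1).
\end{equation}

We bound the terms in \eqref{first} from below. First, $D\preceq I_r$ gives $\mathcal E\ge c\min\{b^2,1\}$. Second, $\nu_2-\nu_1^2$ is the variance of the eigenvalues of $M_t$. It is at least $ct^2$ times the variance of the eigenvalues of $N$, which tends to one. Third, with the bounded number $t_0=s_0/\sqrt n$,
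\[
Z\Psi^2Z^\top/\psi^2\succeq c\,Z\Psi Z^\top/\tr\Psi=c(I_n+t_0N)\succeq0 .
\]
Lemma \ref{aux}(b) then gives
\[
\|\hat m\|^2\ge ct^2\tr\{M_t^2(I_n+t_0N)\}/n-o_P(1)\ge ct^2-o_P(1).
\]
This proves the lower bound in the lemma.

We next expand \eqref{first} near the origin. Let $P$ be the projection onto the orthogonal complement of the columns of $F$, and put $\tilde u=Pu=PY$. Then $\|G-P\|\le C(t+b)$ and $\|\tilde u-u\|=O_P(1)$. Using \eqref{norm} and Lemma \ref{aux}(a), all three criteria satisfy
\begin{equation}\label{quad}
\Cr(t,b)=\tau^2+\tau^2t^2+\|Da\|^2b^2+O((t+b)^3)+o_P(1)\quad\text{on }[0,\varepsilon]^2 .
\end{equation}
Finally, the penalty with $g+\lambda=\sqrt{g\ell_r}$ eventually lies in $\Lambda$ and has $t,b\to0$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exp}]
Put $W=Q^\top Q=I_r+o_P(1)$ and $\tilde a=W^{-1}F^\top Y/n$. Then
\[
\sqrt n(\tilde a-a)=\tau\zeta_n+o_P(1),\qquad \max_i(1-P_{ii})=O_P(\log n/n).
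\]
For small fixed $\varepsilon$, with probability tending to one, $G$, $\hat a$ and $\hat m$ are holomorphic and bounded on $|t|,|b|\le2\varepsilon$, and $\|G-P\|\le1/4$ there. Reading squared norms as sums of squares, the three criteria are also holomorphic and bounded. Cauchy's estimates bound their third derivatives.

The Taylor polynomial of degree two therefore differs from the polynomial in \eqref{quad} by at most $C(t+b)^3+o_P(1)$. Restrict to $[0,\varepsilon']^2$ and then let $\varepsilon'\downarrow0$. This shows that their quadratic coefficients differ by $o_P(1)$. Writing $c_t,c_b$ for the first derivatives at the origin, we obtain
\begin{gather*}
\Cr(t,b)=\Cr(0,0)+c_tt+c_bb+\tau^2t^2+\|Da\|^2b^2+\varrho,\\
|\varrho|+|t\partial_t\varrho|+|b\partial_b\varrho|\le\{o_P(1)+C(t+b)\}(t^2+b^2).
\end{gather*}
Along the ridge path $tb$ is constant, so $s\,d/ds=t\partial_t-b\partial_b$. This proves \eqref{val} and \eqref{der} with
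\[
A=-\frac{\sqrt n\,c_t}{2\tau^2},\qquad B=-\frac{\sqrt n\,c_b}{2\tau\|Da\|}.
\]
It remains to compute $c_t$ and $c_b$. Put $\tilde N=PNP$. At the origin,
\begin{align*}
\partial_tG&=-\tilde N,&\partial_bG&=QW^{-1}DW^{-1}Q^\top,\\
\partial_t\hat a&=-W^{-1}F^\top N\tilde u/n=O_P(n^{-1/2}),&\partial_b\hat a&=-W^{-1}D\tilde a .
\end{align*}

\emph{The risk.} By \eqref{risk}, $R(0,0)=\tau^2+\|\tilde a-a\|^2$ and
\begin{equation}\label{rc}
c_b=-2(\tilde a-a)^\top W^{-1}D\tilde a,\qquad
c_t=2(\tilde a-a)^\top\partial_t\hat a-\frac{2m^\top\Psi Z^\top\tilde u}{\sqrt n\psi}.
\end{equation}
This gives $\Cr_0$ and $B$. We have $m^\top\Psi Z^\top\tilde u=n\,m^\top\Psi m+O_P(\sqrt n\|\Psi m\|)$. With \eqref{m}, this yields $A=\theta+O_P(n^{-1/2}+\sqrt{\theta/\psi})$. Both claims about $A$ follow, since $\sqrt{\theta/\psi}$ tends to zero and is at most $\theta+Cn^{-1/2}$.

\emph{GCV.} We have $\tr\tilde N=O_P(1)$, and $\tilde u^\top N\tilde u=u^\top Nu+O_P(1)$ by Lemma \ref{aux}(a). Since $F^\top\tilde u=0$, differentiation gives
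\[
c_t=-\frac2nu^\top Nu+O_P(1/n),\qquad c_b=-\frac2n\{\tau^2\tr D+o_P(1)\}.
\]
The off-diagonal part of $u^\top Nu$ equals $\sqrt n\tau^2(\theta+\sqrt2\xi_n)$. The diagonal part is $\sqrt n\tau^2(\mu+o_P(1))$ by the law of large numbers. This gives $A$ and $B$.

\emph{LOO.} Here
\[
c_t=-\frac2n\sum_i\Bigl\{\frac{\tilde u_i(\tilde Nu)_i}{P_{ii}^2}-\frac{\tilde u_i^2\tilde N_{ii}}{P_{ii}^3}\Bigr\}.
\]
Replacing $P_{ii}$ by one changes this by $O_P(\log n/n)$. The matrix $\tilde N-N$ has bounded rank and norm, so $\sum_i|\tilde N_{ii}-N_{ii}|=O_P(1)$. Also
\[
\max_i\tilde u_i^2=o_P(\sqrt n),\qquad \sum_i|\tilde u_i^2-u_i^2|=O_P(\sqrt n),\qquad \max_i|N_{ii}|=o_P(1).
\]
Hence $\sum_i\tilde u_i^2\tilde N_{ii}=\sum_iu_i^2N_{ii}+o_P(\sqrt n)$. The diagonal part of $u^\top Nu$ cancels, which gives $A$ with $\mu=0$. Finally,
\[
c_b=\frac2n\sum_i\Bigl\{\frac{\tilde u_iF_i^\top W^{-1}D\tilde a}{P_{ii}^2}
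-\frac{\tilde u_i^2F_i^\top W^{-1}DW^{-1}F_i}{nP_{ii}^3}\Bigr\}.
\]
Use $P_{ii}^{-2}=1+2F_i^\top W^{-1}F_i/n+O_P(\log^2n/n^2)$ and $F^\top\tilde u=0$. The law of large numbers gives
\[
c_b=-\frac2n\bigl\{\E[u_i^2F_i^\top DF_i-2u_i\|F_i\|^2F_i^\top Da]+o_P(1)\bigr\},
\]
which is the claim about $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
We have $s^2+w^2\ge2\eta\to\infty$, while $A,B=O_P(1)$. Hence the linear terms in \eqref{val} are $o_P(s^2+w^2)$, and so is $\Cr_0$ for the risk. By Lemma \ref{loc}, the expansions apply at $\lh$ and $\lambda^*$. Minimality of $\lh$ shows that its value of $s^2+w^2$ is at most $1+o_P(1)$ times that of $\lambda^*$. The expansion of the risk and $R(\lh)\ge R(\lambda^*)$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
(a) Here $\bar s\to\infty$. Lemma \ref{loc} and comparison with $s=1$ in \eqref{val} show that $s$ and $1/s$ are tight at each minimizer. By Lemmas \ref{clt} and \ref{exp}, the centered selection criterion and the scaled excess risk converge jointly to the stated functions, uniformly on compact subsets of $(0,\infty)$.

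The first limit is strictly convex. For the second, consider the concave function
\[
x\mapsto\min_{s>0}\{\eta^2/s^2+s^2-2\theta s-2x\eta/s\}.
\]
The minimizing $s$ is unique wherever this function is differentiable. This holds almost surely at $x=d^\top\zeta$, which has a density. The argmin continuous mapping theorem and $g/\psi\to0$ give the joint limit. Independence holds because $S$ depends only on $\xi$ and $S^*$ only on $\zeta$.

(b) In this paragraph $\eta$ and $\bar s$ denote their values at $n$. We have $\eta\to0$ and $\eta/\bar s=O(n^{-1/2})$. Let $S_n=\min\{A_+,\bar s\}$. The candidate $s=\max\{S_n,\min(\bar s,\sqrt\eta)\}$ has $s=S_n+o(1)$ and $w=o(1)$. Comparing with it in \eqref{val} shows that the selected pair $(\hat s,\hat w)$ is tight. Since $B=o_P(1)$, it also gives
\[
(\hat s-A)^2+\hat w^2\le(S_n-A)^2+o_P(1).
\]
As $S_n$ is the projection of $A$ onto $[0,\bar s]$, we have $(\hat s-A)^2\ge(S_n-A)^2+(\hat s-S_n)^2$. Thus $\hat s=S_n+o_P(1)$ and $\hat w=o_P(1)$. Substitute these into the expansion of the risk.
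\end{proof}

\begin{proof}[Proof of Theorem \ref{sign}]
It suffices to work along subsequences on which all constants converge, allowing infinite limits for $s_0,H,J$. Put $k=1+\lambda/g$, so that $s=s_0/k$ and $w=kw_0$. Let $\Delta$ be the right side of \eqref{der} at the minimizer. Since $s$ can always be decreased, $\Delta\le0$. If $k\ge1$, the minimizer is interior and $\Delta=0$.

(a) Since $w_0\asymp n^{-1/2}$, Lemma \ref{exp} gives
\begin{equation}\label{ds}
\frac\Delta s=\frac{s_0}{k}(1+o_P(1))-A-Hk^2\{k(1+o_P(1))-\chi+o_P(1)\}.
\end{equation}
If $\limsup\chi<1$, the factor multiplying $H$ is at least $1-\chi-o_P(1)$ for $k\ge1$, and at most $1-\chi+o_P(1)$ for $k<1$. If instead $H\to0$, we need only that this factor is bounded below for $k\ge1$ and bounded for $k<1$. In either case, with $x_n=s_0-H(1-\chi)$,
\begin{align*}
A&\le x_n+o_P(1+s_0+H)\quad\text{on }\{\lh\ge0\},\\
A&\ge x_n-o_P(1+s_0+H)\quad\text{on }\{\lh<0\}.
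\end{align*}
Since $s_0H=w_0^2\to0$, we have $1+s_0+H=O(1+|x_n|)$. The limit law of $A$ is continuous. Hence $\{\lh<0\}$ and $\{\theta+\mu+\sqrt2\xi_n>x_n\}$ differ by an event of vanishing probability.

(b) For the risk,
\[
\frac\Delta w=B-kw_0(1+o_P(1))+\frac J{k^2}\Bigl\{\frac{1+o_P(1)}k-\frac A{s_0}\Bigr\}.
\]
Suppose first that $\lim J>0$. Then $m=0$ by hypothesis, and $s_0=\sqrt{Jw_0}\ge cn^{-1/4}$. Thus $A/s_0=o_P(1)$. It follows that $B\ge-J(1+o_P(1))$ when $k\ge1$, and $B\le-J(1+o_P(1))+o_P(1)$ when $k<1$.

Suppose next that $J\to0$. Then $\eta\to0$ and $s_0\to0$. Since $\theta=O(s_0)$, we have $A=O_P(s_0+n^{-1/2})$, and so $JA/s_0=O_P(J+s_0)=o_P(1)$. Thus $B\ge-o_P(1)$ when $k\ge1$.

When $k<1$, we have $w\le w_0\to0$, so the right side of \eqref{val} is at least $\Cr_0-o_P(1)$. On $\{B>\varepsilon\}$, however, the candidate $w=B$ gives the smaller value $\Cr_0-B^2+o_P(1)$. Hence $\pr(k<1,\,B>\varepsilon)\to0$ for every $\varepsilon>0$.

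In both cases, $\{\lambda^*<0\}$ and $\{d^\top\zeta_n<-J\}$ differ by an event of vanishing probability. Lemma \ref{clt} now gives (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{equi}]
Here $\theta=0$, $\tau\to\sigma$ and $\Gamma\to1$. For both criteria, $\mu\to0$ and $\chi\to\rho\sigma^2/\alpha<1$. Also
\[
s_0\sim\frac n{\sqrt p},\qquad w_0\sim\frac{\sqrt\alpha}{\rho\sigma\sqrt n},\qquad
H(1-\chi)\sim s_0\frac p{p^*}.
\]
Theorem \ref{sign} gives (a). Theorem \ref{law}(b) and \eqref{val} give (c) and (d), because $\bar s\to\infty$ in (c), while $s_0,w_0,\bar s\to0$ in (d).

For (b), write \eqref{risk} as $R=q_0+q_1^\top\epsilon/\sqrt n+\epsilon^\top q_2\epsilon/n$, where the scalar $q_0$, vector $q_1$ and matrix $q_2$ depend on $(X,t,b)$. On an event determined by $X$, of probability tending to one, these coefficients are bounded in norm and Lipschitz in $(t,b/(1+b))$. They are also bounded and holomorphic near the origin. Thus $\operatorname{Var}(R\mid X)=O(1/n)$, and a finite net gives $\sup|R-\E[R\mid X]|=o_P(1)$.

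The proofs of Lemmas \ref{loc} and \ref{exp} therefore apply to $\E[R\mid X]$, with \eqref{rc} replaced by its conditional mean. Given $X$, the variables $\tilde a-a$ and $\tilde u$ are centered and uncorrelated. Hence $A=0$ exactly, and
\[
B=\frac{\sigma}{\sqrt{n\alpha}\,W^2}=\chi w_0(1+o_P(1)).
\]
By \eqref{ds}, $\bar\lambda\ge0$ forces $H(1-\chi)\le s_0(1+o_P(1))$, and $\bar\lambda<0$ forces $H(1-\chi)\ge s_0(1+o_P(1))$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Assumptions 1--4 hold along every sequence in $\mathcal B_n(M)$. The remainders in Lemmas \ref{loc} and \ref{exp} are therefore uniform over this set. Along any such sequence, $\mu\to0$, $\Gamma=1$ and $\bar s\to\infty$. By Theorem \ref{law}(b), every subsequential limit of $\mathcal L(\lh)$ has the form
\[
\zeta^2+\{(\theta+\sqrt2\xi)_+-\theta\}^2\le\zeta^2+2\xi^2 .
\]
This proves the upper bound $3$.

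For the lower bound, fix $h\ge0$ and $0\le\vartheta<M$. Set
\[
a=1+h/\sqrt n,\qquad \pi=\vartheta\psi/n\to0,\qquad \sigma^2=1-\pi,
\]
and draw $m\sim N(0,\pi\Psi/\psi^2)$. Then $\tau\to1$ and $\theta\to\vartheta$ in probability, so the parameter lies in $\mathcal B_n(M)$ with probability tending to one. After integrating out $m$,
\[
Y\mid X\sim N\bigl((1+h/\sqrt n)F,\ I_n+\vartheta N/\sqrt n\bigr).
\]
By Lemma \ref{aux}, under $(h,\vartheta)=(0,0)$ the log-likelihood ratio is
\[
h\zeta_n-h^2/2+\vartheta\xi_n/\sqrt2-\vartheta^2/4+o_P(1).
\]
The experiments thus converge to the observation of $(h+\zeta,\vartheta+\sqrt2\xi)$.

Let $(s,w,b)$ correspond to $\tilde\lambda$. On $\{\mathcal L(\tilde\lambda)\le M\}$, Lemmas \ref{loc} and \ref{exp} show that $s,w=O_P(1)$ and
\[
\mathcal L(\tilde\lambda)=(\zeta_n-w)^2+(s-\theta)^2+o_P(1)=(\tilde h-h)^2+(s-\vartheta)^2+o_P(1),
\]
where $\tilde h=\sqrt n(\tilde a-1-b)$. Since $\Sigma$ is known in these experiments, $(\tilde h,s)$ is an estimator of $(h,\vartheta)$.

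By the H\'ajek--Le Cam minimax theorem (Le Cam, 1986, Chapter 7), its limiting maximal truncated quadratic risk over a finite parameter set is at least the minimax risk in the limit experiment. The quadrant $h,\vartheta\ge0$ contains a translate of every finite subset of $\mathbb R^2$. Letting the finite set and $M$ grow gives the minimax risk of the unrestricted Gaussian shift, which is $\E(\zeta^2+2\xi^2)=3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sep}]
The variable $q(x)=(x^\top\Psi x-p+1)/\sqrt{p-1}$ is even in $x$, independent of the factor, and asymptotically $N(0,2)$. For a fixed integer $j\ge1$, let
\[
\delta(x)=\frac{1\{q(x)>j^2\}}{\sqrt{j\,\pr(q(x_i)>j^2)}}.
\]
Assumptions 1--4 hold for large $n$, with constants depending on $j$. We have $\E(\delta_i^2)=1/j$, $\theta=0$ and $\Gamma=1$. For GCV,
\[
\mu=\E[\delta_i^2q(x_i)]/\tau^2\ge j/(\sigma^2+1).
\]
In Theorem \ref{law}(a), the first-order condition gives $S\ge U$. The limiting scaled excess risk of GCV is therefore at least $(\mu+\sqrt2\xi)_+^2$, which diverges in probability as $j\to\infty$. The limit laws for LOOCV have $\mu=0$ and are tight in $j$. Letting $j=j_n\to\infty$ sufficiently slowly completes the proof.
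\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\small
\item Bates, S., Hastie, T., and Tibshirani, R. (2024). Cross-validation: what does it estimate and how well does it do it? \emph{J. Amer. Statist. Assoc.}, 119.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ I.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14.
\item H\"ardle, W., Hall, P., and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? \emph{J. Amer. Statist. Assoc.}, 83.
\item Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50.
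\item Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4.
\item Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{J. Mach. Learn. Res.}, 21.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Ann. Statist.}, 14.
\item Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\item Patil, P., Rinaldo, A., and Tibshirani, R. J. (2022). Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. \emph{AISTATS}, PMLR 151.
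\item Patil, P., Wei, Y., Rinaldo, A., and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, PMLR 130.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18.
\item Shen, Z. and Xiu, D. (2026). Can machines learn weak signals? arXiv:2612.17677.
\item Shinkyu, A. (2026). Uniform consistency of generalized cross-validation for ridge regression in high-dimensional misspecified linear models. arXiv:2601.13955.
\item Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
\item Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24.
\item Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. \emph{NeurIPS}, 33.
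\item Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. \emph{J. Amer. Statist. Assoc.}, 106.
\end{list}
\end{document}
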